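# LIMIT LAWS FOR THE DECOMPOUNDING ESTIMATORS OF THE CLUSTER SIZE DISTRIBUTION WITHOUT MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

Counts of extreme values in long blocks of a weakly dependent stationary sequence are approximately compound Poisson. Robert (2009) used $k_n$ such counts to estimate the compound probabilities, the cluster size distribution and the extremal index. His functional central limit theorems require moments of order greater than two and a polynomial mixing rate. We study the same estimators assuming only an atomless upper tail, convergence in distribution of the counts at one or two levels, his bias condition, and one strong mixing condition, $k_n\alpha_n(l_n)\to0$. We prove that his two limit theorems hold if and only if a truncated second moment of the counts converges to the finite second moment of their limit. With no moment condition, the estimated threshold acts along subsequences as a random time change, independent of the Gaussian limit. If clusters of size one have positive probability, the studentized untruncated estimators of the cluster size probabilities therefore remain asymptotically standard normal, although the estimator of the extremal index may be inconsistent. We also characterize the rates of convergence of that estimator and give conditions for non-Gaussian limits.

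**1. Introduction.** The clustering of extreme values is usually described through the point process of exceedances. Let $(X_i)$ be a strictly stationary sequence with marginal distribution $F$, and put $u_r(\tau)=F^{\leftarrow}(1-\tau/r)$. Under a weak long range dependence condition, the times at which $X_1,\dots,X_r$ exceed $u_r(\tau)$ can only have a compound Poisson limit [9]. Clusters arrive with intensity $\theta\tau$, where $\theta$ is the extremal index, and their sizes have a distribution $\pi$. Let $\zeta$ have distribution $\pi$ and write
$$\kappa=\theta E\zeta .$$
In most models $\kappa=1$, but $\kappa<1$ is possible [1, 15]. Nothing in this theory forces $\zeta$ to have a finite variance.

Blocks estimators of $\pi$ go back to Hsing [8]. Robert [13] estimated the distribution of the number of exceedances in a block, with an order statistic as threshold, and recovered $\pi$ by inverting Panjer's recursion, as in [4]. His main results, Theorems 4.1 and 4.2 in [13], are functional central limit theorems in $\tau$. They assume a bounded moment of order greater than two for the counts, a Lipschitz bound on such a moment of their increments, strong mixing coefficients of order $l^{-a}$ with $a>3$, and a condition linking these coefficients to the block length. Berghaus and Bücher [2] work under conditions of the same kind.

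Later results relax some of these assumptions in other settings. Rootzén [14] treats the tail empirical process under moment restrictions on the clusters. Drees and Rootzén [6] give sufficient conditions of Lindeberg type for general cluster functionals, under absolute regularity. The recent bracketing theorem in [5] needs only strong mixing, but concerns a fixed class of functions and a geometric rate. The closest work is that of Bücher and Jennessen [3]. They introduce other estimators of $\pi$, which use block maxima as thresholds, and prove their asymptotic normality without moment conditions. They also give a limit theorem for the empirical compound probabilities. Their Condition 3.1 contains the mixing condition used below and, in addition, a rate $l^{-a}$ with $a>2$.

In this paper we return to the estimators of [13]. We remove both moment conditions and the polynomial rate, and we weaken the condition on the block length. The bias condition is kept. Under the remaining assumptions, stated in Section 3, we obtain three results.

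- The conclusions of Theorems 4.1 and 4.2 in [13] are each *equivalent* to one condition on a truncated second moment (Theorem 4.3).
- Whether or not that condition holds, estimating the threshold amounts asymptotically to an independent time change, along subsequences (Theorem 4.1). If $\kappa=1$, the limit found in [13] for the estimators of $\pi$ remains valid. If $\kappa<1$, a normal limit can turn into a normal mixture, but studentization restores normality when $\pi(1)>0$ (Corollary 4.1).
- The rates of convergence of the estimators of the compound probabilities and of $\theta$ are characterized by truncated moments (Theorem 4.2). Their limits can be non-Gaussian, for instance stable (Theorem 4.4).

The main tool is a maximal inequality for monotone functionals of strongly mixing blocks, which has the same order as for independent blocks.

Section 2 recalls the estimators and Section 3 lists the conditions. The results are stated in Section 4. Section 5 shows by examples that each regime occurs. Section 6 contains the proofs.

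**2. The estimators.** Put $U_i=1-F(X_i)$. We assume throughout that $F$ has no atoms in its upper tail, so that $P(U_i<v)=v$ for all small $v$. Fix an integer $m\ge1$. Let $r=r_n\to\infty$ and $k=k_n=\lfloor n/r_n\rfloor\to\infty$. For the blocks $I_j=\{(j-1)r+1,\dots,jr\}$, $1\le j\le k$, define
$$N_j(\tau)=\sum_{i\in I_j}1_{\{rU_i<\tau\}},\qquad p_n^{(\tau)}(i)=\frac1k\sum_{j=1}^k1_{\{N_j(\tau)=i\}},\qquad \bar p_n(\tau)=\frac1k\sum_{j=1}^kN_j(\tau).$$
For bounded $\tau$ and large $n$, $N_j(\tau)$ is a.s. the number of exceedances of $u_r(\tau)$ in $I_j$, and $EN_j(\tau)=\tau$.

Let $N^{(\tau)}$ be compound Poisson with intensity $\theta\tau$ and jump distribution $\pi$, and let $p^{(\tau)}(i)=P(N^{(\tau)}=i)$. We regard $p^{(\tau)}$ and $p_n^{(\tau)}$ as vectors indexed by $0,\dots,m$, and write $\boldsymbol\pi=(\pi(1),\dots,\pi(m))$.

In [13] the unknown threshold is replaced by $X_{kr-\lfloor k\tau\rfloor:kr}$. Let $T_n(\tau)$ be the $(\lfloor k\tau\rfloor+1)$th smallest of $rU_1,\dots,rU_{kr}$. Ties are allowed, and
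$$T_n(\tau)<s\iff\bar p_n(s)>\tau. \tag{2.1}$$
The estimators of the compound probabilities and of the extremal index ($\hat\theta_{1,n}^{(\tau)}$ in [13]) are a.s. equal to
$$\hat p_n^{(\tau)}=p_n^{(T_n(\tau))},\qquad \hat\theta_n^{(\tau)}=-\tau^{-1}\ln\hat p_n^{(\tau)}(0).$$

For $x\in\mathbb R^{m+1}$ with $0<x_0<1$, set
$$\chi_j(x;y_1,\dots,y_{j-1})=-\frac{x_j+j^{-1}\ln(x_0)\sum_{i=1}^{j-1}i\,y_i\,x_{j-i}}{x_0\ln x_0}.$$
Define maps $\Phi$ and $\Psi$ into $\mathbb R^m$ recursively by
$$\Phi_j=\chi_j(x;\Phi_1,\dots,\Phi_{j-1}),\qquad \Psi_j=\max\Big(0,\min\Big(\chi_j(x;\Psi_1,\dots,\Psi_{j-1}),\,1-\sum_{i<j}\Psi_i\Big)\Big).$$
Robert's estimator of $\boldsymbol\pi$ is $\hat\pi_n^{(\tau)}=\Psi(\hat p_n^{(\tau)})$, and its untruncated version is $\tilde\pi_n^{(\tau)}=\Phi(\hat p_n^{(\tau)})$. The estimators are defined arbitrarily when $\hat p_n^{(\tau)}(0)\in\{0,1\}$. Panjer's recursion gives
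$$\Phi(p^{(s)})=\Psi(p^{(s)})=\boldsymbol\pi\qquad\text{for every }s>0. \tag{2.2}$$

**3. Technical conditions.** The first two conditions only ask that the limits exist.

CONDITION (A0). There are $\theta>0$ and a distribution $\pi$ on $\{1,2,\dots\}$ such that $N_1(\tau)\xrightarrow{d}N^{(\tau)}$ for each $\tau>0$.

CONDITION (A1). Condition (A0) holds and, for all $s,t>0$, $(N_1(s),N_1(t))$ converges in distribution to a pair $(N^{(s)},N^{(t)})$.

Under (A0), Fatou's lemma gives $0<\kappa\le1$. Since $P(N_1(s)\ne N_1(t))\le|t-s|$, a diagonal argument also shows that every subsequence has a further subsequence along which (A1) holds.

For $\phi>0$, let $\mathcal F_{a,b}$ be generated by $rU_i\wedge\phi$, $a\le i\le b$, and put
$$\alpha_n(l;\phi)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F_{1,t},\ B\in\mathcal F_{t+l,n},\ 1\le t\le n-l\}.$$

CONDITION (A2). For each $\phi>0$ there are positive integers $l_n=o(r_n)$ with $k_n\alpha_n(l_n;\phi)\to0$.

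CONDITION (A3). For $i=0,\dots,m$, $\sqrt{k_n}\,|P(N_1(\tau)=i)-p^{(\tau)}(i)|\to0$ locally uniformly in $\tau>0$.

The last condition is not a standing assumption. It is the criterion for the Gaussian limits.

CONDITION (L). $E\zeta^2<\infty$ and, for each $\tau>0$,
$$E\big[N_1(\tau)\,(N_1(\tau)\wedge\sqrt{k_n})\big]\to E(N^{(\tau)})^2 .$$

Under (A0), Condition (L) is equivalent to uniform integrability of $N_1(\tau)(N_1(\tau)\wedge\sqrt{k_n})$ for each $\tau$.

The hypotheses of [13] imply all of ours. There, (C1) gives (A1), (C0.b) gives (L), and (C2.a) excludes atoms in the upper tail. Conditions (C2.b) and (C2.c) give (A2), and (C3) gives (A3). Here we read these conditions as they are used in the proofs of [13]: the mixing coefficients at level $u_{r_n}$ range over the whole sample, and (C3) includes the probability of no exceedance.

REMARK 3.1. Conditions (A2) and (A3) impose no rate on the sequence. Suppose that $(X_i)$ is strongly mixing with coefficients $\alpha(l)$, and that the convergence in (A0) holds as $r\to\infty$ through all integers. This convergence is locally uniform in $\tau$, so
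$$\varepsilon_r=\alpha(\lfloor\sqrt r\rfloor)+\sum_{q\ge1}2^{-q}\sup_{\tau\le q}\max_{i\le m}|P(N_1(\tau)=i)-p^{(\tau)}(i)|\to0 .$$
Both conditions hold if $r_n\ge\sqrt n$ and $k_n\sup_{r\ge\sqrt n}\varepsilon_r\to0$. This is the case whenever $k_n\to\infty$ slowly enough.

**4. Asymptotic properties.** The symbol $\Rightarrow$ denotes weak convergence in the uniform metric on every compact subset of $(0,\infty)$. All our limits are continuous, so this agrees with the mode of convergence in [13]. Write $\mathrm{id}(\tau)=\tau$, $h(\tau)=\partial p^{(\tau)}/\partial\tau$ and
$$e_n(\tau)=\sqrt k\,(p_n^{(\tau)}-Ep_n^{(\tau)}),\qquad \bar e_n(\tau)=\sqrt k\,(\bar p_n(\tau)-\tau),\qquad \hat e_n(\tau)=\sqrt k\,(\hat p_n^{(\tau)}-p^{(\tau)}).$$

Under (A1), let $e=(e_0,\dots,e_m)$ be the centered Gaussian process with the covariances of $(1_{\{N^{(\tau)}=i\}})_{0\le i\le m}$. If $E\zeta^2<\infty$, let $(e,\bar e)$ be the centered Gaussian process obtained by appending the coordinate $N^{(\tau)}$. The variances of the increments are locally $O(|t-s|)$, so we may take continuous versions. Finally, put
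$$D_s(v)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\big(\Psi(p^{(s)}+\varepsilon v)-\boldsymbol\pi\big),\qquad d(s)=D_s(e(s)).$$
Lemma 6.4 shows that this limit exists and is unchanged when a multiple of $h(s)$ is added to $v$. Hence $d(s)$ equals the limit $D_s(e(s)-h(s)\bar e(s))$ of Corollary 4.1 in [13] whenever the latter is defined.

We begin with what holds without moment conditions.

THEOREM 4.1. *Suppose that (A1) and (A2) hold.*

(i) *We have $e_n\Rightarrow e$. Every subsequence has a further subsequence along which $T_n\Rightarrow T$, where $T$ is a continuous nondecreasing process with $0<T(\tau)\le\tau/\kappa$. If $\kappa=1$, then $T_n\Rightarrow\mathrm{id}$.*

(ii) *Along any subsequence on which $T_n\Rightarrow T$, we have $(e_n,T_n)\Rightarrow(e,T)$ with $e$ and $T$ independent.*

(iii) *If (A3) also holds, then along such a subsequence, jointly,*
$$\sqrt k\,(\hat p_n^{(\cdot)}-p^{(T_n(\cdot))})\Rightarrow e\circ T,\qquad \sqrt k\,(\hat\pi_n^{(\cdot)}-\boldsymbol\pi)\Rightarrow d\circ T,\qquad \hat\theta_n^{(\cdot)}\Rightarrow\theta\,T/\mathrm{id}.$$
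*In particular, if $\kappa=1$, then $\sqrt k\,(\hat\pi_n^{(\cdot)}-\boldsymbol\pi)\Rightarrow d$ along the whole sequence.*

The proof identifies $T$ as the generalized inverse of the limit of $\bar p_n$. It can be random (Example 5.3), but it need not be known in order to construct confidence regions. Let
$$\Sigma(x)=\Phi'(x)\big(\operatorname{diag}(x)-xx^\top\big)\Phi'(x)^\top .$$

COROLLARY 4.1. *Suppose that (A0), (A2) and (A3) hold and that $\pi(1)>0$. Then, for each $\tau>0$,*
$$\sqrt k\;\Sigma(\hat p_n^{(\tau)})^{-1/2}\,(\tilde\pi_n^{(\tau)}-\boldsymbol\pi)\xrightarrow{d}\mathcal N(0,I_m).$$
*The same holds for $\hat\pi_n^{(\tau)}$ if $\pi(1),\dots,\pi(m)$ are positive and their sum is less than one.*

Unlike $\hat\pi_n$, the estimators $\hat p_n$ and $\hat\theta_n$ are sensitive to large clusters. Their accuracy is governed by the function
$$\psi(x)=x^2\wedge x,\qquad x\ge0 .$$

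THEOREM 4.2. *Suppose that (A0), (A2) and (A3) hold, and let $\sqrt k\le a_n=o(k)$. The following are equivalent:*

(a) *$kE\psi(N_1(\tau)/a_n)=O(1)$ for each $\tau>0$;*

(b) *$\hat p_n^{(\tau)}-p^{(\tau)}=O_P(a_n/k)$ locally uniformly in $\tau>0$;*

(c) *$\hat\theta_n^{(\tau)}-\theta=O_P(a_n/k)$ locally uniformly in $\tau>0$.*

The next theorem says exactly when the conclusions of Theorems 4.1 and 4.2 in [13] hold.

THEOREM 4.3. *Suppose that (A1) and (A2) hold. If $E\zeta^2<\infty$, then Condition (L) is necessary and sufficient for*
$$(e_n,\bar e_n)\Rightarrow(e,\bar e). \tag{4.1}$$
*If in addition (A3) holds, it is also necessary and sufficient for*
$$\hat e_n\Rightarrow e-h\bar e. \tag{4.2}$$
*If $E\zeta^2=\infty$, then $\bar e_n(\tau)$ is not tight for any $\tau>0$ and, under (A3), $\hat e_n$ is not locally uniformly bounded in probability.*

We finish with the limits at slower rates. Let $\rho(x)=e^{-x}-1+x$.

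THEOREM 4.4. *Suppose that (A1), (A2) and (A3) hold. Let $a_n/\sqrt k\to\infty$ and $a_n=o(k)$. Assume that*
$$kE\rho(cN_1(\tau)/a_n)\to\Theta_\tau(c)<\infty,\qquad c,\tau>0,$$
*where $\Theta_\tau(c)$ is continuous in $\tau$. Then, for each $\tau>0$,*
$$\Big(\sqrt k\,(\hat\pi_n^{(\tau)}-\boldsymbol\pi),\ \frac k{a_n}(\hat p_n^{(\tau)}-p^{(\tau)}),\ \frac k{a_n}(\hat\theta_n^{(\tau)}-\theta)\Big)\xrightarrow{d}\Big(d(\tau),\,-h(\tau)Z,\,-\frac\theta\tau Z\Big),$$
*where $Z$ is independent of $d(\tau)$ and $Ee^{-cZ}=e^{\Theta_\tau(c)}$ for $c>0$.*

**5. Examples.** Fix $\theta>0$ and $\pi$ with $\kappa\le1$. From each site $t\in\mathbb Z$, independently, start intervals $\{t,\dots,t+L-1\}$ carrying marks $y>0$. There are two independent kinds.

- *Ordinary* intervals have marks forming a Poisson process of intensity $\theta\,dy$, and independent lengths with distribution $\pi$.
- *Long* intervals have marks forming a Poisson process of intensity $w(y)\,dy$, and lengths $\ell(y)$.

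Let $-X_i$ be the smallest mark of an interval covering $i$. The long intervals play the role of the long runs in Smith's counterexample [15].

We have $P(X_1\le-y)=e^{-v(y)}$ with $v(y)=\kappa y+\int_0^yw\ell$. Call an interval *active* if its mark is below $y_r$, where $v(y_r)=-\ln(1-\tau/r)$. The exceedances of $u_r(\tau)$ are the sites covered by active intervals. In all the examples, $y_r=\tau/r+O(r^{-2})$.

Let $N^\circ$ be the total length of the active ordinary intervals starting in $I_1$. It is compound Poisson with intensity $\theta ry_r$ and jump distribution $\pi$. It equals $N_1(\tau)$ unless site $1$ or $r+1$ is an exceedance, two active intervals starting in $I_1$ overlap, or an active long interval starts in $I_1$. The expected number of overlapping pairs is at most $rv(y_r)^2$. Hence, locally uniformly in $\tau$,
$$P(N_1(\tau)\ne N^\circ)=O\Big(r^{-1}+r\int_0^{y_r}w\Big). \tag{5.1}$$
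If the right side tends to zero, using this bound at two levels gives (A1).

Deleting the active intervals that cover both $t$ and $t+l$ makes the past and the future at this level independent. Counting those intervals gives
$$\alpha_n(l;\tau)\le3\Big(\theta y_rE(\zeta-l)_++\int_0^{y_r}(\ell-l)_+\,w\Big). \tag{5.2}$$

EXAMPLE 5.1 (Arbitrary cluster sizes). Let $\pi$ have a finite mean, and take $\theta=1/E\zeta$, $w=0$ and $k=O(r)$. By (5.1) and (5.2) with $l=\lceil r^{3/4}\rceil$, Conditions (A1)–(A3) hold. Thus $\sqrt k(\hat\pi_n^{(\cdot)}-\boldsymbol\pi)\Rightarrow d$.

Let $N^+\ge N_1(\tau)$ count the sites of $I_1$ covered by active intervals, with multiplicity. Then $EN^+=ry_r$ and $\operatorname{Var}N^+\le\theta ry_rE\zeta^2$. Therefore $\limsup EN_1(\tau)^2\le E(N^{(\tau)})^2$, and (L) holds exactly when $E\zeta^2<\infty$. The conditions of [13] fail unless $\zeta$ has a moment of order greater than two.

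EXAMPLE 5.2 (Stable limits). In Example 5.1, let $P(\zeta>x)\sim x^{-\gamma}$ with $1<\gamma<2$, and take $a_n=k^{1/\gamma}$. Accounting for the intervals that enter or leave $I_1$, we get
$$E|N_1(\tau)-N^\circ|\le(ry_r-\tau)+2\theta y_r\sum_{s=1}^rE(\zeta-s)_+=O(r^{1-\gamma})=o(a_n/k).$$
Since $\rho$ is Lipschitz, $N^\circ$ may replace $N_1(\tau)$ in computing $\Theta_\tau$. Its Laplace transform gives
$$E\rho(cN^\circ/a_n)=\theta ry_r\,E\rho(c\zeta/a_n)+O(a_n^{-2}).$$
By dominated convergence,
$$\Theta_\tau(c)=\theta\tau\int_0^\infty c(1-e^{-cx})x^{-\gamma}\,dx=\theta\tau\,\frac{\Gamma(2-\gamma)}{\gamma-1}\,c^\gamma .$$
So $\hat\theta_n^{(\tau)}$ has a $\gamma$-stable limit at the rate $k^{1-1/\gamma}$, while $\hat\pi_n^{(\tau)}$ keeps the rate $\sqrt k$.

EXAMPLE 5.3 (A random time change). Let $\kappa<1$, $0<\pi(1)<1$, $\ell(y)=\lceil y^{-1/2}\rceil$, $w=(1-\kappa)/\ell$ and $k\sim\sqrt r$. The bound (5.1) is $O(r^{-1/2})$, and the integral in (5.2) is at most $l^{-2}$. Hence (A1)–(A3) hold.

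The count $k\bar p_n(\tau)$ differs by $o_P(k)$ from the total length of the active intervals starting in $\{1,\dots,kr\}$. Indeed, the loss due to overlaps has mean $k(ry_r-\tau)$, and an active interval crosses an end of this set with probability $O(1/r)$. The ordinary intervals contribute $k\kappa\tau+o_P(k)$. For the long ones, the rescaled marks $s=ry$ converge to a Poisson process $(s_i)$ of intensity $(1-\kappa)s^{1/2}ds$, and $\ell(s/r)/k\to s^{-1/2}$. Therefore $T_n\Rightarrow T$, where
$$T(\tau)=\inf\Big\{s:\ \kappa s+\sum_{s_i<s}s_i^{-1/2}>\tau\Big\}.$$

The variable $T(\tau)$ equals $\tau/\kappa$ with positive probability, and lies below any given $\varepsilon>0$ with positive probability. Thus $\hat\theta_n^{(\tau)}$ has a nondegenerate limit. With $\lambda=\theta s$, the variable $d_1(s)$ is centered normal with variance
$$\lambda^{-2}\big\{e^\lambda\big(\lambda\pi(1)+(1-\lambda)^2\pi(1)^2\big)-\pi(1)^2\big\},$$
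which tends to infinity as $s\downarrow0$. The limit of $\sqrt k(\hat\pi_n^{(\tau)}(1)-\pi(1))$ is therefore a normal mixture with nonconstant variance, and is not normal. Corollary 4.1 applies nevertheless.

EXAMPLE 5.4 (The mixing condition). For no $\varepsilon>0$ can (A2) be replaced by $k\alpha_n(l_n;\phi)=O(r^\varepsilon)$ in the implication from (L) to (4.1). Take $\theta=1$, $\zeta\equiv1$, $\ell(y)=\lceil y^{-1-\varepsilon}\rceil$, $w(y)=y^{2+2\varepsilon}1_{\{y<1\}}$ and $k\sim r^{2+2\varepsilon}$.

Then (A1) holds, and (5.2) gives $k\alpha_n(1;\phi)=O(r^\varepsilon)$. The number of sites of $I_1$ covered by active long intervals is at most $r$ and has mean $O(r^{-1-\varepsilon})$. It tends to zero in $L^2$, so (L) holds.

However, with probability bounded away from zero, the sample contains a long interval with $ry\in[1,2]$. Its length is of order $\sqrt k$, and the expected fraction of its sites covered by a smaller mark is $O(1/r)$. It produces a jump of order one in $\bar e_n$ on $[1/2,3]$. So (4.1) fails.

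**6. Proofs.** We assume (A0) and (A2) throughout, and $K$ denotes a constant which may vary. For a fixed $\phi$, a *block functional* is a function of $(rU_i\wedge\phi)_{i\in I_j}$. The function may depend on $n$ but not on $j$. We take $n$ so large that $k\alpha_n(r;\phi)\le1$.

We use the classical inequality $|\operatorname{Cov}(Y,Y')|\le4\alpha\|Y\|_\infty\|Y'\|_\infty$ for real variables whose $\sigma$-fields have mixing coefficient $\alpha$ (see [12]). For complex variables it holds with $16$ in place of $4$. The functions $\psi$ and $\rho$ are increasing and superadditive on $[0,\infty)$, and
$$\psi/3\le\rho\le\psi,\qquad C\psi(x)\le\psi(Cx)\le C^2\psi(x)\quad(C\ge1). \tag{6.1}$$

The first lemma combines an exponential supermartingale, as in [7], with an average over signs, a device used for covariance bounds in [12].

LEMMA 6.1. *Let $\eta_{j,1},\dots,\eta_{j,M}$ be nonnegative block functionals such that $\sum_u\eta_{j,u}\le B$ and $kE\eta_{j,u}^2\le B^2$ for all $u$. Then, with an absolute constant $K$,*
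$$E\max_{u\le M}\Big|\sum_{j=1}^k(\eta_{j,u}-E\eta_{j,u})\Big|\le KB\ln(2M).$$

PROOF. It suffices to treat the sum over the indices $j$ of one parity. Let $E_j$ be conditional expectation given $rU_i\wedge\phi$, $1\le i\le(j-2)r$.

Fix $j$ and put $Y_u=E_j\eta_{j,u}-E\eta_{j,u}$. Let $H$ be the first index maximizing $|Y_u|$, and let $S_u=1_{\{H=u\}}\operatorname{sign}(Y_u)$. Averaging over signs removes the cross terms, so
$$E\max_u|Y_u|=\sum_u\operatorname{Cov}(S_u,\eta_{j,u})=2^{-M}\!\!\sum_{\epsilon\in\{-1,1\}^M}\!\!\operatorname{Cov}\Big(\sum_u\epsilon_uS_u,\sum_u\epsilon_u\eta_{j,u}\Big)\le\frac{4B}k. \tag{6.2}$$
The last step uses that the two sums are bounded by $1$ and by $B$. The same argument applies to the $\eta_{j,u}^2$, whose sum is at most $B^2$. Thus $V_u=\sum_jE_j\eta_{j,u}^2$ satisfies $E\max_uV_u\le5B^2$.

The sum $Q_u=\sum_j(\eta_{j,u}-E_j\eta_{j,u})$ consists of martingale differences bounded by $B$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $E\exp(\pm Q_u/B-V_u/B^2)\le1$. Jensen's inequality gives
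$$E\max_u\big(|Q_u|/B-V_u/B^2\big)\le\ln(2M).$$
Hence $E\max_u|Q_u|\le B(5+\ln(2M))$. Adding (6.2) over $j$ completes the proof. □

The next lemma uses chaining with truncation, in the manner of [11].

LEMMA 6.2. *Let $\xi_j(t)$, $0\le t\le t_0$, be integer-valued block functionals, nondecreasing and left-continuous in $t$, with $\xi_j(0)=0$ and $E\xi_j(t)$ continuous. Put $R_j=\xi_j(t_0)$ and $\Xi(t)=\sum_j(\xi_j(t)-E\xi_j(t))$. If $kE\psi(R_1/b)\le1$, then*
$$E\sup_t|\Xi(t)|\le Kb. \tag{6.3}$$
*Moreover, let $G_0(t)=kb^{-2}E[\xi_1(t)(R_1\wedge b)]$ and $G(t)=G_0(t)+(1-G_0(t_0))t/t_0$. For every integer $q\ge0$,*
$$E\sup_{|G(t)-G(s)|<4^{-q}}|\Xi(t)-\Xi(s)|\le K(q+1)2^{-q}b+2kE\big[R_11_{\{R_1>2^{-q}b\}}\big]. \tag{6.4}$$
*The constant $K$ is absolute.*

PROOF. We have $G_0(t_0)=kE\psi(R_1/b)\le1$, so $G$ increases continuously from $0$ to $1$. Choose nested subdivisions of $[0,t_0]$ such that generation $q$ consists of $4^q$ closed cells, on each of which $G$ increases by $4^{-q}$. Write $f(J)$ for the increment of a function $f$ over a cell $J$, and put $B_q=2^{-q}b$. For a cell of generation $q$,
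$$kE[\xi_1(J)(R_1\wedge b)]\le B_q^2. \tag{6.5}$$
Hence, for any $A\subset[0,B_q]$, Lemma 6.1 applies to $(\xi_j(J)1_{\{R_j\in A\}})_J$ with $B=B_q$ and $M=4^q$.

Define $\Xi_q$ like $\Xi$, with $\xi_j1_{\{R_j\le B_q\}}$ in place of $\xi_j$. Let
$$\omega_q=\max_J\sup_{t\in J}|\Xi_q(t)-\Xi_q(\min J)|,$$
where $J$ runs through generation $q$. For $t\in J$,
$$|\Xi_{q+1}(t)-\Xi_{q+1}(\min J)|\le\omega_{q+1}+3\max_{J'}|\Xi_{q+1}(J')|,$$
where $J'$ runs through generation $q+1$. The process $\Xi'_q=\Xi_q-\Xi_{q+1}$ is a nondecreasing process minus its mean. Therefore, by (6.5),
$$|\Xi'_q(t)-\Xi'_q(\min J)|\le|\Xi'_q(J)|+kE[\xi_1(J)1_{\{R_1>B_{q+1}\}}]\le|\Xi'_q(J)|+2B_q .$$
Lemma 6.1 now gives $E\omega_q\le E\omega_{q+1}+K(q+1)B_q$. Since $\omega_q=0$ as soon as $B_q<1$, summation yields $E\omega_q\le K(q+1)B_q$.

The oscillation of $\Xi-\Xi_q$ has mean at most $2kE[R_11_{\{R_1>B_q\}}]$. If $|G(t)-G(s)|<4^{-q}$, then $s$ and $t$ lie in the same cell or in adjacent cells. This proves (6.4). For (6.3), use the bound on $\omega_0$ together with $kE[R_11_{\{R_1>b\}}]\le b$. □

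Both lemmas also hold, with the same proofs, when the blocks are replaced by independent copies of the first one.

LEMMA 6.3. *Let $\tau_1,\dots,\tau_q\le\phi$, let $g$ be a bounded function and let $\lambda_1,\dots,\lambda_q$ be real. Assume that $kE\psi(N_1(\phi)/a_n)=O(1)$. Put $g_j=g(N_j(\tau_1),\dots,N_j(\tau_q))$ and*
$$A_n=k^{-1/2}\sum_j(g_j-Eg_j),\qquad C_n=a_n^{-1}\sum_j\sum_u\lambda_u(N_j(\tau_u)-\tau_u).$$
*Then $Ee^{\mathrm i(A_n+C_n)}$ changes by $o(1)$ when the blocks are replaced by independent copies. If also $a_n/\sqrt k\to\infty$, then*
$$Ee^{\mathrm i(A_n+C_n)}-Ee^{\mathrm iA_n}\,Ee^{\mathrm iC_n}\to0 .$$

PROOF. Take $l=l_n$ from (A2) and remove the last $l$ observations from each block. Let $N_j^*(\cdot)$ count the removed exceedances, and fix $0<\varepsilon<1$. By stationarity, superadditivity and (6.1),
$$kE\psi\big(N_1^*(\phi)/(\varepsilon a_n)\big)\le\varepsilon^{-2}\lfloor r/l\rfloor^{-1}\,kE\psi(N_1(\phi)/a_n)\to0 .$$
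By (6.3), the removal changes $C_n$ by at most $K\varepsilon$ in $L^1$ for large $n$.

The change in $g_j$ is bounded, and is nonzero with probability at most $\phi l/r$. Lemma 6.1, applied to its positive and negative parts with $B=\varepsilon\sqrt k$, gives the same bound for $A_n$. Both bounds also hold for independent blocks. After the removal, repeated use of the covariance inequality factorizes the characteristic function, with an error of at most $16k\alpha_n(l;\phi)\to0$. This proves the first claim.

For the second claim we may therefore take independent blocks. Put $A=k^{-1/2}g_1$ and $C=a_n^{-1}\sum_u\lambda_uN_1(\tau_u)$. Then
$$|Ee^{\mathrm i(A+C)}-Ee^{\mathrm iA}Ee^{\mathrm iC}|=\big|E[(e^{\mathrm iA}-Ee^{\mathrm iA})(e^{\mathrm iC}-1)]\big|\le Kk^{-1/2}E|C|\le\frac K{\sqrt k\,a_n}.$$
The $k$th powers thus differ by at most $K\sqrt k/a_n\to0$. Centering multiplies both by the same number of modulus one. □

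LEMMA 6.4. *The limit defining $D_s(v)$ exists uniformly on compact subsets of $(0,\infty)\times\mathbb R^{m+1}$ and is continuous in $(s,v)$. Moreover, $D_s(v+ch(s))=D_s(v)$ for all real $c$.*

PROOF. Suppose that the first assertion holds for the coordinates $i<j$. Let $w_j$ be the derivative of the smooth map $\chi_j$ at $(p^{(s)};\pi(1),\dots,\pi(j-1))$ in the direction $(v;D_{s,1}(v),\dots,D_{s,j-1}(v))$. Uniformly on compact sets, the $j$th difference quotient equals
$$\max\Big(-\frac{\pi(j)}\varepsilon,\ \min\Big(w_j,\ \frac{1-\sum_{i\le j}\pi(i)}\varepsilon-\sum_{i<j}D_{s,i}(v)\Big)\Big)+o(1).$$
Each of the two fractions is either zero or tends to infinity, so the first assertion follows by induction. The second follows from it, because $p^{(s)}+\varepsilon(v+ch(s))=p^{(s+c\varepsilon)}+\varepsilon(v+o(1))$. □

PROOF OF THEOREM 4.1. Apply Lemma 6.2 on $[0,\phi]$ to $\xi_j(t)=1_{\{N_j(t)>i\}}$ with $b=\sqrt k$. Here $G_0(t)=P(N_1(t)>i)$, so $G$ is Lipschitz with constant $1+1/\phi$. For fixed $q$, the last term of (6.4) vanishes when $n$ is large. Hence $e_n$ is bounded in probability and asymptotically equicontinuous on $[0,\phi]$.

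Lemma 6.3 always applies with $a_n=k$, since $kE\psi(N_1(\phi)/k)\le\phi$. Together with (A1) and the central limit theorem for bounded independent variables, it gives convergence of the finite-dimensional distributions. Thus $e_n\Rightarrow e$.

Since $E\bar p_n(s)=s$, every subsequence has a further one along which $(\bar p_n(s))_{s\in\mathbb Q_+}$ converges in distribution to some $(\Lambda(s))_{s\in\mathbb Q_+}$. We have $\Lambda(0)=0$ and $E\Lambda(s)\le s$. By the second part of Lemma 6.3, this convergence is joint with that of $e_n$, and $\Lambda$ is independent of $e$.

For rational $0\le s<t$ and $A>0$,
$$\bar p_n(t)-\bar p_n(s)\ge\frac1k\sum_j\big(N_j(t)\wedge A-N_j(s)\wedge A\big)\xrightarrow{P}E(N^{(t)}\wedge A)-E(N^{(s)}\wedge A).$$
The convergence follows from (A0) and Lemma 6.1 with $B=A\sqrt k$. Letting $A\to\infty$, we obtain
$$\Lambda(t)-\Lambda(s)\ge\kappa(t-s)\qquad\text{a.s.}$$
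Also $\Lambda(0+)=0$ a.s., because $E\Lambda(s)\le s$. It follows that $T(\tau)=\inf\{s\in\mathbb Q_+:\Lambda(s)>\tau\}$ is continuous and satisfies $0<T(\tau)\le\tau/\kappa$.

By (2.1), $T_n$ is obtained from $\bar p_n$ by the same inversion. For rationals $s<T(\tau)<t$, strict monotonicity gives $\Lambda(s)<\tau<\Lambda(t)$. So if nondecreasing functions converge on $\mathbb Q_+$ to a path of $\Lambda$, their inverses converge pointwise to that of $T$. The convergence is locally uniform, by monotonicity and continuity. The continuous mapping theorem gives $(e_n,T_n)\Rightarrow(e,T)$ with independent components.

If $\kappa=1$, then $\Lambda(s)\ge s$ and $E\Lambda(s)\le s$, so $T=\mathrm{id}$. This proves (i). Assertion (ii) follows by passing to further subsequences.

On any compact subset of $(0,\infty)$, the values of $T_n$ lie in another such set with probability arbitrarily close to one. Under (A3) we therefore have, locally uniformly,
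$$\hat p_n^{(\tau)}=p^{(T_n(\tau))}+k^{-1/2}\big(e_n(T_n(\tau))+o_P(1)\big),\qquad \hat\theta_n^{(\tau)}=\theta\,\frac{T_n(\tau)}\tau+O_P(k^{-1/2}). \tag{6.6}$$
Note that (A1) was not needed for (6.6). By Lemma 6.4,
$$\sqrt k\,(\hat\pi_n^{(\tau)}-\boldsymbol\pi)=D_{T_n(\tau)}\big(e_n(T_n(\tau))\big)+o_P(1) \tag{6.7}$$
locally uniformly. Assertion (iii) follows by continuous mapping. □

PROOF OF COROLLARY 4.1. Since $\pi(1)>0$, $N^{(s)}$ charges every nonnegative integer. So $\operatorname{diag}(x)-xx^\top$ is positive definite at $x=p^{(s)}$. The derivative of $\Phi$ with respect to $(x_1,\dots,x_m)$ is triangular with nonzero diagonal. Thus $\Sigma(p^{(s)})$ is positive definite for all $s>0$.

Every subsequence has a further one along which (A1) holds and $T_n\Rightarrow T$. Along it, by (2.2), (6.6) and Theorem 4.1(ii), the statistic converges in distribution to
$$\Sigma(p^{(s)})^{-1/2}\,\Phi'(p^{(s)})\,e(s)\qquad\text{evaluated at }s=T(\tau).$$
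For each fixed $s$ this vector is standard normal, and $T$ is independent of $e$. So the limit is standard normal, whatever the subsequence. Under the additional assumption on $\pi$, the truncations in $\Psi$ are inactive with probability tending to one. □

The remaining proofs use three more lemmas.

LEMMA 6.5. *For each $n$, let $Y_1,\dots,Y_k$ be i.i.d. and nonnegative. Assume that $a_n\ge\sqrt k$, $EY_1=O(1)$ and $kE\psi(Y_1/a_n)=O(1)$. If $S_n=a_n^{-1}\sum_j(Y_j-EY_j)\xrightarrow{d}Z$, then for every $c>0$,*
$$kE\rho(cY_1/a_n)-\frac{c^2k(EY_1)^2}{2a_n^2}\to\ln Ee^{-cZ}.$$

PROOF. Put
$$y=1-Ee^{-cY_1/a_n}=cEY_1/a_n-E\rho(cY_1/a_n)=cEY_1/a_n+O(1/k).$$
Then $\ln Ee^{-cS_n}=k\ln(1-y)+ckEY_1/a_n$. Since $y=O(k^{-1/2})$, expanding the logarithm shows that this differs by $o(1)$ from the left side in the statement. In particular, it is bounded for each $c$. The bound for $2c$ makes $e^{-cS_n}$ uniformly integrable, and the claim follows. □

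From now on, write
$$Z_n=(k/a_n)(\bar p_n-\mathrm{id}),\qquad W_n=(k/a_n)(T_n-\mathrm{id}).$$
The norming $b_n$ in the next proof is that of Klass [10] for independent sums.

LEMMA 6.6. *If $a_n\ge\sqrt k$ and $Z_n(\tau)$ is tight, then $kE\psi(N_1(\tau)/a_n)=O(1)$.*

PROOF. Suppose that this quantity tends to infinity along a subsequence. Define $b_n$ by $kE\psi(N_1(\tau)/b_n)=1$. By (6.1), $b_n/a_n\to\infty$, so $b_n^{-1}\sum_j(N_j(\tau)-\tau)\to0$ in probability. By Lemma 6.3 with norming $b_n$ and $\phi=\tau$, the same holds for independent blocks. Since $k/b_n^2\to0$, Lemma 6.5 gives $kE\rho(N_1(\tau)/b_n)\to0$. This contradicts $\rho\ge\psi/3$. □

The last lemma is a two-sided form of Vervaat's lemma [16].

LEMMA 6.7. *Let $\sqrt k\le a_n=o(k)$. If one of $Z_n$ and $W_n$ is locally uniformly bounded in probability, so is the other. If in addition one of them is asymptotically equicontinuous on compact sets, then $Z_n+W_n\to0$ locally uniformly in probability.*

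PROOF. By (2.1), either boundedness assumption implies that both $\bar p_n$ and $T_n$ tend to $\mathrm{id}$ locally uniformly in probability. It also follows from (2.1) that
$$\bar p_n(T_n(\tau))\le\tau<\bar p_n(T_n(\tau)+1/k),\qquad T_n(\bar p_n(\tau)-1/k)<\tau\le T_n(\bar p_n(\tau)).$$
These inequalities give
$$-Z_n(T_n(\tau)+1/k)-1/a_n\le W_n(\tau)\le-Z_n(T_n(\tau)) \tag{6.8}$$
and
$$-W_n(\bar p_n(\tau))\le Z_n(\tau)\le-W_n(\bar p_n(\tau)-1/k)+1/a_n .$$
Both claims follow. □

PROOF OF THEOREM 4.2. Taking logarithms shows that (b) implies (c). By (6.6), (c) implies that $W_n$ is locally uniformly bounded in probability, which in turn implies (b). By Lemma 6.7, these statements are equivalent to the same boundedness of $Z_n$.

Boundedness of $Z_n$ implies (a), by Lemma 6.6. Conversely, under (a), (6.1) allows us to apply (6.3) to $\xi_j=N_j$ on $[0,\phi]$, with $b$ a large multiple of $a_n$. This bounds $Z_n$. □

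PROOF OF THEOREM 4.3. We take $a_n=\sqrt k$, so that $Z_n=\bar e_n$ and $k\psi(x/a_n)=x(x\wedge\sqrt k)$. If $E\zeta^2=\infty$, Fatou's lemma gives $kE\psi(N_1(\tau)/a_n)\to\infty$. The last assertion then follows from Lemma 6.6 and Theorem 4.2. Assume from now on that $E\zeta^2<\infty$.

*Sufficiency.* Let (L) hold and put $R=N_1(\phi)$. Uniform integrability gives, for $0<\varepsilon\le1$,
$$\sqrt k\,E[R1_{\{R>\varepsilon\sqrt k\}}]\le\varepsilon^{-1}E[R(R\wedge\sqrt k)1_{\{R>\varepsilon\sqrt k\}}]\to0. \tag{6.9}$$
By Lemma 6.3, the finite-dimensional limits may be computed with independent blocks. By (6.9), we may then replace $N_j(\tau)$ in $\bar e_n$ by $N_j(\tau)\wedge\sqrt k$, centered at its mean. The truncated variables have uniformly integrable squares. So Lindeberg's condition holds, and the covariances converge by (A1).

For tightness, apply Lemma 6.2 to $\xi_j=N_j$ with $b=C\sqrt k$ and $C\ge1$ large. For $s<t\le\phi$ and $A>0$,
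$$G_0(t)-G_0(s)\le A(t-s)+E[R(R\wedge\sqrt k)1_{\{R>A\}}].$$
So the functions $G$ are equicontinuous as $n$ varies. Divide (6.4) by $\sqrt k$, use (6.9), and let first $n$ and then $q$ tend to infinity. This shows that $\bar e_n$ is asymptotically equicontinuous, and (4.1) follows.

Under (A3), whenever $W_n$ is locally uniformly bounded in probability, (6.6) and the equicontinuity of $e_n$ give
$$\hat e_n=e_n+hW_n+o_P(1) \tag{6.10}$$
locally uniformly. Hence (4.1) and Lemma 6.7 imply (4.2).

*Necessity.* Suppose first that (A3) and (4.2) hold. By the proof of Theorem 4.2, $W_n$ is locally uniformly bounded in probability, so (6.10) holds. Since $h_0(\tau)=-\theta e^{-\theta\tau}\ne0$, the coordinate $0$ of (6.10) shows that $W_n$ is asymptotically equicontinuous. Lemma 6.7 then gives $\hat e_n=e_n-h\bar e_n+o_P(1)$.

Fix $\tau$. Put $c=-1/h_0(\tau)>0$ in the case just considered, and $c=0$ if (4.1) is assumed instead. Define
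$$Y_j=N_j(\tau)+c1_{\{N_j(\tau)=0\}},\qquad Y=N^{(\tau)}+c1_{\{N^{(\tau)}=0\}}.$$
In both cases $\bar e_n(\tau)$ is tight and
$$k^{-1/2}\sum_j(Y_j-EY_j)\xrightarrow{d}\mathcal N(0,\operatorname{Var}Y). \tag{6.11}$$
By Lemma 6.6, $E[N_1(\tau)(N_1(\tau)\wedge\sqrt k)]\le K$. Hence $E[N_1(\tau)1_{\{N_1(\tau)>A\}}]\le K/(A\wedge\sqrt k)$, and so $EY_1\to EY$.

By Lemma 6.3, (6.11) also holds for independent blocks. Lemma 6.5 now yields
$$E\big[k\rho(Y_1/\sqrt k)\big]\to\tfrac12\operatorname{Var}Y+\tfrac12(EY)^2=\tfrac12EY^2 .$$
The nonnegative variables $k\rho(Y_1/\sqrt k)$ converge in distribution to $Y^2/2$, and their means converge to its mean. They are therefore uniformly integrable. By (6.1) they dominate $N_1(\tau)(N_1(\tau)\wedge\sqrt k)/3$, which proves (L). □

PROOF OF THEOREM 4.4. By (6.1), assertion (a) of Theorem 4.2 holds. So $Z_n$ and $W_n$ are locally uniformly bounded in probability, and $T_n(\tau)\xrightarrow{P}\tau$.

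For independent blocks, $Z_n(\tau)$ is tight by (6.3). By Lemma 6.5, each of its limit points $Z$ satisfies $Ee^{-cZ}=e^{\Theta_\tau(c)}$ for all $c>0$. A two-sided Laplace transform which is finite on an open interval determines the distribution. Lemma 6.3 therefore gives, for the original blocks,
$$(e_n(\tau),Z_n(\tau))\xrightarrow{d}(e(\tau),Z)$$
with independent components.

Fix $\varepsilon>0$ and put $R=N_1(\tau+\delta)-N_1(\tau-\delta)$, where $0<\delta<\tau$. By (6.1) and the superadditivity of $\rho$,
$$\limsup_n kE\psi\big(R/(\varepsilon a_n)\big)\le3\big(\Theta_{\tau+\delta}(1/\varepsilon)-\Theta_{\tau-\delta}(1/\varepsilon)\big).$$
The right side is less than one for small $\delta$. Applying (6.3) to $\xi_j(t)=N_j(\tau-\delta+t)-N_j(\tau-\delta)$, $0\le t\le2\delta$, we obtain
$$\limsup_nE\sup_{|s-\tau|\le\delta}|Z_n(s)-Z_n(\tau)|\le K\varepsilon .$$
Since $\varepsilon$ is arbitrary, (6.8) shows that $W_n(\tau)=-Z_n(\tau)+o_P(1)$. The theorem follows from (6.6), (6.7) and the asymptotic equicontinuity of $e_n$, because $\sqrt k/a_n\to0$. □
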